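# Limits of Soft Information Sharing: A Four-Thirds Law for Linear Students in a Gaussian Factor Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutual learning trains a cohort of models to agree with one another, and Meta Fusion (Liang, Qu and Shahbaba, 2025) uses it to combine data modalities. We ask how much one student can gain from the best possible cohort. We work in the Gaussian latent factor model of that paper, with linear students, independent representation noises and nonrandom weights. The target student is fixed, and its noise-free features determine the label. Trained alone on $n$ samples, it has excess error of order $1/n$.

When each peer has a bounded number of features, Meta Fusion's screening weights reduce this error by at most $O(n^{-4/3})$, for every penalty and every cohort size. With arbitrary nonnegative weights, $N$ such peers reduce it by at most $O(\min\{(N/n)^{4/3},1/n\})$. For $N\ge2$, a ring of two-feature peers attains both bounds, provided the label's coefficient vector is not an eigenvector of the target's reliability matrix. For cohorts of unlimited size, with a growing but $o(n)$ number of features per peer, we find the exact limiting gain. If every target feature has reliability $a$, the best such cohort multiplies the excess error by $1-a(1-a)\ge3/4$ in the limit.

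## 1 Introduction

Many studies record several modalities for each subject, although the model that is finally deployed may see only one noisy view. Mutual learning [2] lets that model benefit from the other views during training. Each model, called a student, fits the labels and pays a penalty for disagreeing with its peers. Meta Fusion [1] builds a large cohort of such students, screens them, and has everyone learn from the top performers.

The theory in [1] treats two linear students. It shows that one component of the variance has a negative derivative in the penalty $\rho$ at $\rho=0$. This derivative has order $1/n$, which is the order of the student's entire excess error. The derivative of the other component is bounded only by $O_p(n^{-1/2})$, so the size of the total gain is left open.

### 1.1 Key questions: how much to gain, and from how many peers

**How much to gain?** A natural strengthening of [1] would say that a well-chosen cohort and penalty remove a fixed fraction of the excess error. Deciding this requires bounds that are uniform over all cohorts. Expansions for a fixed cohort do not suffice, since the peers, their number and the penalty may all change with $n$.

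**From how many peers?** The objective in [1] allows an arbitrary weight $d_{ij}\ge0$ for the influence of student $j$ on student $i$. The screening rule uses only weights that depend on $j$ alone. We ask whether this restriction costs anything, and how the best gain grows with the cohort.

### 1.2 Main contribution

We answer these questions in the linear Gaussian model of [1], with independent noises and nonrandom weights, for a fixed target whose noise-free features determine the label.

First, we bound the gain of any cohort by $Ck^{2/3}(\ell/n)^{4/3}$. Here $k$ bounds the number of features of a peer, and $\ell$ is a *depth* determined by the weights. Screening weights have depth at most two, however large the cohort. For $k=o(\sqrt n)$, the strengthening above is therefore false for these weights.

Second, we construct a ring of $N$ two-feature peers that gains $c(N/n)^{4/3}$ for $2\le N\le n^{1/4}$. This requires that the coefficient vector not be an eigenvector of the reliability matrix defined below. In that case, order $n^{1/4}$ peers of bounded dimension are necessary and sufficient to remove a fixed fraction of the excess error.

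Third, we compute the largest removable fraction exactly, for unlimited cohorts with $k\to\infty$ and $k=o(n)$. When the target's features are equally reliable, it is at most one quarter. In that case we also find the exact fraction that one cohort can remove for all coefficient vectors at once.

### 1.3 Organization

Section 2 discusses earlier work. Section 3 defines the model, the depth and the ring. Section 4 states the results, and Section 5 discusses their scope. All proofs are in Appendix A1.

## 2 Related work

### 2.1 Agreement penalties and distillation

The closest work is [1], whose model and objective we use. It builds on deep mutual learning [2] and on the agreement penalty of cooperative learning [3].

For a single fixed teacher from another modality, Xie, Xu and Sanguinetti [4] give a sufficient condition for a small distillation weight to help. Jo and Um [5] derive an exact quadratic formula for the gain from a fixed teacher. Ildiz et al. [6] optimize over fixed linear teachers that share the student's features, and find no gain in the underparametrized regime. Hong et al. [7] show that a perfect teacher with clean inputs can leave a converged linear student with noisy inputs unchanged.

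Our peers are fitted on the same sample as the target, and we optimize over their entire network. The gains in our constructions come from sampling errors of the peers that cancel part of the target's sampling error.

### 2.2 Networks of learners and products of projections

Kearns, Roth and Ryu [8] and Bateni et al. [9] study acyclic networks in which learners use their parents' predictions as extra features. In mutual learning, predictions serve only as soft labels, and cycles are allowed.

Several tools below come from other fields. Bounding a nonsymmetric form by decomposing it into cycles is standard for Markov chains [10, Section 4]. Transporting a vector by slowly changing projections, and thereby creating a geometric phase, is a form of the quantum Zeno effect [11]. Magnifying a small angle by alternating two reflections is amplitude amplification [12]. Synthesizing parameter-dependent rotations from Fourier terms comes from the control of spin ensembles [13]. We prove the versions that we need.

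## 3 Methodology

### 3.1 Constructing the student cohort

Let $V\in\mathbb R^{n\times m}$ have independent $N(0,1)$ entries, and let the label vector $Y$ be a nonzero linear combination of its columns. Student $0$ is the *target*, and students $1,\dots,N$ are its *peers*.

**Assumption 1.** Student $i$ observes $V_i=VT_i+\epsilon_i$. The columns of $T_i$ are orthogonal, and the entries of $\epsilon_i$ are independent $N(0,\sigma_i^2)$ with $\sigma_i>0$. The matrices $V,\epsilon_0,\dots,\epsilon_N$ are independent.

This is the model of [1], whose proofs also use the independence of the noises. We add one condition on the target.

**Assumption 2.** The $p$ columns of $T_0$ are nonzero, and their span contains the coefficient vector of $Y$.

This holds, for example, whenever $T_0$ is square and invertible. After rotating the latent coordinates and rescaling, the target's features and the labels are

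$$
X=SA^{1/2}+E(I-A)^{1/2},\qquad Y=S\theta,\qquad \|\theta\|=1 .
$$

Here $S$ consists of the first $p$ columns of $V$, and $E$ is an independent standard Gaussian matrix. The *reliability matrix* is $A=\operatorname{diag}(a_1,\dots,a_p)$, where $a_j\in(0,1)$ is the fraction of the variance of feature $j$ that is signal.

We keep $p,A,\theta$ fixed. A *cohort* $\mathcal C$ specifies $m\ge p$, the peers, a penalty $\rho\ge0$ and weights $d_{ij}\ge0$. These choices are nonrandom, but they may depend on $n,A,\theta$.

### 3.2 Training the student cohort

Each student chooses a fitted vector $f_i$ in the column space of $V_i$ to minimize

$$
\|Y-f_i\|^2+\rho\sum_{j\ne i}d_{ij}\|f_i-f_j\|^2 ,
$$

given the other fits. The *screening weights* of [1] are $d_{ij}=\mathbf 1\{j\in\mathcal S_{\rm top}\}$. We allow any nonrandom set $\mathcal S_{\rm top}$, which may contain the target. Taking all students gives standard mutual learning.

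Represent the label by an extra vertex $\star$ with $f_\star=Y$, and put

$$
q_{i\star}=\Big(1+\rho\sum_{j\ne i}d_{ij}\Big)^{-1},\qquad q_{ij}=\rho d_{ij}q_{i\star}\quad(j\ne i),\qquad q_{ii}=0 .
$$

With $P_i$ the orthogonal projection onto the column space of $V_i$, the fits satisfy

$$
f_i=P_i\sum_j q_{ij}f_j , \tag{1}
$$

where the sum includes $\star$. The right side is a strict contraction in $\max_i\|f_i\|$. Hence the solution is unique, depends continuously on the weights and projections, and satisfies $\|f_i\|\le\|Y\|$. For two students with unit weights, it is the estimator analyzed in [1].

### 3.3 Depth of the weights

Start a random walk at $0$ with transition probabilities $q_{ij}$. Stop it when it reaches $\star$ or returns to $0$, and let $r$ be the probability of returning. For a peer $i$, let $c_{ij}$ be the expected number of steps from $i$ to $j$. Then

$$
\sum_jc_{ij}=q_{0i}+\sum_{j\text{ peer}}c_{ji}. \tag{2}
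$$

The *depth* is the least integer $\ell\ge1$ for which

$$
c=\sum_\gamma m_\gamma\mathbf 1_\gamma,\qquad m_\gamma\ge0 , \tag{3}
$$

where each $\gamma$ has at most $\ell$ edges and is either a simple directed cycle of peers or a simple directed path from a peer to $0$ or $\star$.

### 3.4 The ring cohort

Suppose that $\theta$ is not an eigenvector of $A$. Let $\psi$ be the unit vector along the component of $(I-A)\theta$ orthogonal to $\theta$. Take $m=p+2$ and regard $\mathbb R^p$ as a subspace of $\mathbb R^m$. Choose an orthonormal basis $u,v,w$ of $\operatorname{span}(\psi,e_{p+1},e_{p+2})$ with $\psi=(u+v+w)/\sqrt3$.

Index the peers cyclically. For parameters $s,\eta>0$, peer $j$ has the two orthogonal loadings

$$
T_j=\big(\theta+\eta s\alpha_ju,\;\; w+\eta\alpha_j'v\big).
$$

Each peer learns from its predecessor with weight one, and the target learns from every peer with weight one. All other weights vanish, and $\rho=\lambda/\eta^2$. The remaining constants, and a factor $\chi$ used in the proof, are as follows.

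| | $\alpha_j$ | $\alpha_j'$ | $\lambda$ | $\chi$ |
|---|---|---|---|---|
| $N=2$ | $(-1)^j$ | $(-1)^j$ | $1/2$ | $1$ |
| $N\ge3$ | $\sin(2\pi j/N)$ | $\cos(2\pi j/N)$ | $2/\{1-\cos(2\pi/N)\}$ | $\cot(\pi/N)$ |

For $N=2$ these are screening weights with $\mathcal S_{\rm top}=\{1,2\}$. When $\eta$ and their noise levels are small, these two peers are also the most accurate students under independent training.

## 4 Theoretical properties

### 4.1 Notations

Write $f_0=X\hat\beta$, and define

$$
\beta^*=A^{1/2}\theta,\qquad \mu=(I-A)\theta,\qquad \sigma_*^2=\theta^\top\mu .
$$

The target's generalization error, averaged over the training sample, is $\sigma_*^2+R(\mathcal C)$, where $R(\mathcal C)=\mathbb E\|\hat\beta-\beta^*\|^2$. Independent training is ordinary least squares. For $n\ge p+2$, its excess error and the gain from a cohort are

$$
R_{\rm ind}=\frac{p\sigma_*^2}{n-p-1},\qquad \operatorname{Gain}(\mathcal C)=R_{\rm ind}-R(\mathcal C).
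$$

Let $\mathfrak C(N,k)$ be the class of cohorts with at most $N$ peers, each having at most $k$ features. The value $N=\infty$ allows any finite number of peers. Constants $c,C,n_0>0$ depend only on $A$ and $\theta$. Assumptions 1 and 2 apply to every statement below.

### 4.2 Main theories

We first relate depth to the structure of the cohort.

**Proposition 1.** *A cohort with $N\ge1$ peers has depth at most $N$. If $d_{ij}$ depends only on $j$, as it does for screening weights, then the depth is at most $2$.*

The first theorem is a finite-sample lower bound on the target's error. It is uniform in the penalty and in the number, loadings and noise levels of the peers.

**Theorem 1.** *For $n\ge p+2$, every cohort in $\mathfrak C(\infty,k)$ of depth at most $\ell$ satisfies*

$$
R(\mathcal C)\ \ge\ R_{\rm ind}-C\,k^{2/3}\Big(\frac{\ell}{n}\Big)^{4/3}.
$$

The exponent reflects a trade-off. A cohort that biases the target by $t$ can supply a random correction of size at most about $\ell\sqrt{t/n}$. The target's sampling error has size $n^{-1/2}$, so the gain is at most about $\ell\sqrt t/n-t^2$. The ring achieves this trade-off.

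**Theorem 2.** *Suppose that $\theta$ is not an eigenvector of $A$. For $n\ge n_0$ and $2\le N\le n^{1/4}$, some ring cohort with $N$ peers has $\operatorname{Gain}(\mathcal C)\ge c(N/n)^{4/3}$.*

**Corollary 1.** *Suppose that $\theta$ is not an eigenvector of $A$, and fix $k\ge2$. Uniformly over $n\ge n_0$ and $2\le N\le\infty$,*

$$
\sup_{\mathfrak C(N,k)}\operatorname{Gain}\asymp\min\Big\{\Big(\frac Nn\Big)^{4/3},\frac1n\Big\},
\qquad
\sup_{\substack{\mathfrak C(N,k)\\ \text{screening weights}}}\operatorname{Gain}\asymp n^{-4/3}.
$$

*The implied constants depend on $A,\theta,k$.*

Thus, with screening weights, two peers are as good as any number, up to a constant factor. Unless all reliabilities are equal, the eigenvector condition excludes only a null set of unit vectors $\theta$.

We next describe which corrections an unlimited cohort can produce. Let $Z$ be a symmetric $p\times p$ matrix with independent entries on and above the diagonal, distributed as $N(0,2)$ and $N(0,1)$ respectively. It is the limit in distribution of $Z_n=\sqrt n(S^\top S/n-I)$.

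**Proposition 2.** *Let $L$ be a Lipschitz map from symmetric $p\times p$ matrices to $p\times p$ matrices, with $L+L^\top\preceq0$ everywhere. For each $\varepsilon>0$, there are $k$ and cohorts $\mathcal C_n\in\mathfrak C(\infty,k)$, with weights supported on a directed path, such that for all large $n$ and all unit $\theta$,*

$$
\Big|\,n\operatorname{Gain}(\mathcal C_n)-\mathbb E\|A^{1/2}Z\mu\|^2+\mathbb E\big\|A^{1/2}\{Z\mu+L(Z)\theta\}\big\|^2\Big|\le\varepsilon .
$$

A chain of linear students can therefore implement nonlinear functions of the sample covariance. The sign condition on $L$ arises because projections cannot lengthen a vector. The next theorem shows that these chains are optimal, even among cohorts in which the target teaches its peers.

**Theorem 3.** *Let $k_n\to\infty$ and $k_n=o(n)$. Then*

$$
\lim_{n\to\infty}\ n\sup_{\mathfrak C(\infty,k_n)}\operatorname{Gain}
=\operatorname{tr}(A)\|\mu\|^2+\mu^\top A\mu-\frac{\|\mu\|^2+\sigma_*^4}{2\,\theta^\top A^{-1}\theta}.
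$$

*In particular, if $A=aI$, then $\inf_{\mathfrak C(\infty,k_n)}R/R_{\rm ind}\to1-a(1-a)\ge3/4$.*

Unequal reliabilities allow larger gains. For $\theta=e_1$, the limiting ratio is $1-(1-a_1)\operatorname{tr}(A)/p$, which can be arbitrarily close to $1/p$. With screening weights and $k_n=o(\sqrt n)$, Theorem 1 shows that the best ratio tends to $1$.

The cohorts above may be tailored to $\theta$. For equal reliabilities, we can determine exactly what this knowledge is worth.

**Theorem 4.** *Let $A=aI$, $k_n\to\infty$ and $k_n=o(n)$. Then*

$$
\lim_{n\to\infty}\ \inf_{\mathcal C\in\mathfrak C(\infty,k_n)}\ \sup_{\|\theta\|=1}\frac{R(\mathcal C)}{R_{\rm ind}}
=1-a(1-a)\frac{p+1}{2p}.
$$

At $a=1/2$, this ratio is $7/8-1/(8p)$.

## 5 Discussion

Under our assumptions, and with $o(\sqrt n)$ features per peer, the variance reduction in [1] cannot be strengthened to a first-order gain by tuning the penalty or enlarging the screened cohort. The same objective does allow such a gain when the weights create long paths or cycles. Our constructions establish what is possible in the model. They use nearly noiseless peers and very large penalties, and they are not proposed as practical procedures.

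Assumption 2 cannot be dropped. Suppose that $Y=S\theta+y'$, where $y'$ is a further latent column. A target that fits the output of one noiseless peer with features $S$ gains

$$
\mathbb E\|X^+\|_F^2-\mathbb E\|X^+P_S\|_F^2=\frac{p-\operatorname{tr}A+o(1)}{n},
$$

where $X^+=(X^\top X)^{-1}X^\top$ and $P_S$ projects onto the columns of $S$. This is the familiar benefit of denoising the label. Our results describe what remains when that benefit is absent.

We have not determined the sharp dependence on $N$ when $\theta$ is an eigenvector of $A$, which includes the case $A=aI$. Theorems 1 and 3 still apply there. Like the theory in [1], our results concern an individual student and nonrandom weights. They do not cover weights selected on validation data or the final ensemble.

## A1 Proofs

### A1.1 Notations

Put $\hat\Sigma=X^\top X/n$, $\hat\beta_{\rm ind}=X^+Y$ and $\nu=(I-A)^{1/2}\beta^*$. The residual

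$$
e=Y-X\beta^*=S\mu-E\nu
$$

is $N(0,\sigma_*^2I_n)$ and is independent of $X$. Let $\mathcal F$ be generated by $V$ and the peers' noises, so that $E$ is independent of $\mathcal F$. For a number or a symmetric matrix $x$, write $x=x_+-x_-$ for its positive and negative parts.

We use two standard facts about the sample second-moment matrix $G$ of $n$ standard Gaussian vectors in $\mathbb R^d$. First, $\mathbb EG^{-1}=\frac n{n-d-1}I$ for $n\ge d+2$. Second, for fixed $d$, every fixed moment of $\|G^{-1}\|$ and of $\sqrt n\|G-I\|$ is bounded for large $n$. Isserlis' formula also gives, for $W_n=\sqrt n(G-I)$,

$$
\mathbb E[(x^\top W_ny)(x'^\top W_ny')]=(x^\top x')(y^\top y')+(x^\top y')(y^\top x'). \tag{A1}
$$

**Limits of cohorts.** Every cohort satisfies $\|\hat\beta\|\le\|X^+\|\|Y\|$, and this bound is square integrable for large $n$. For such a fixed $n$, convergence of estimators in probability implies convergence of their risks. In constructions we may therefore use noiseless peers and take limits of loadings and weights. The resulting risk is approximated arbitrarily well by cohorts satisfying Assumption 1. For a given cohort the risk is a quadratic form in $\theta$, so convergence for every $\theta$ is uniform over unit $\theta$.

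### A1.2 Additional Technical Results

**Lemma A1.** *Let $\mathcal H$ be a $d$-dimensional space of centered jointly Gaussian variables, with $d\le n-2$. Let $\langle g,h\rangle=\mathbb E[gh]$, and let $\langle g,h\rangle_n$ be the average over $n$ independent observations. Denote the corresponding norms by $|\cdot|$ and $|\cdot|_n$, and put $\Delta(g,h)=\langle g,h\rangle-\langle g,h\rangle_n$. For each fixed $g\in\mathcal H$, there is a random $\varepsilon_g\ge0$ such that*

$$
|\Delta(g,h)|\le\varepsilon_g|h|_n\quad\text{for all }h\in\mathcal H,\qquad
\mathbb E\varepsilon_g^2=\frac{d+1}{n-d-1}|g|^2 .
$$

*Proof.* In orthonormal coordinates, $\Delta(g,h)=g^\top(I-G)h$ and $|h|_n=\|G^{1/2}h\|$. Take $\varepsilon_g=\|G^{-1/2}(I-G)g\|$. Its square is $g^\top(G^{-1}-2I+G)g$, which has the stated mean. ∎

**Lemma A2.** *There are vectors $\xi_n$, independent of $\mathcal F$, such that*

$$
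n^{-1/2}X^\top e=A^{1/2}Z_n\mu+\xi_n+o_p(1).
$$

*They converge in distribution to a centered Gaussian vector $\xi$, and*

$$
p\sigma_*^2-\mathbb E\|\xi\|^2=\mathbb E\|A^{1/2}Z\mu\|^2=\operatorname{tr}(A)\|\mu\|^2+\mu^\top A\mu . \tag{A2}
$$

*Moreover, $\mathbb E[n^{-1/2}X^\top e\mid\mathcal F]=A^{1/2}Z_n\mu$.*

*Proof.* Since $(I-A)^{1/2}\nu=A^{1/2}\mu$,

$$
X^\top e=A^{1/2}(S^\top S-nI)\mu+(I-A)^{1/2}\{E^\top S\mu-(E^\top E-nI)\nu\}-A^{1/2}S^\top E\nu .
$$

This gives the conditional mean. Define $\xi_n$ by dividing the last two terms by $\sqrt n$ and replacing $S/\sqrt n$ with $U=S(S^\top S)^{-1/2}$. The replacement costs $o_p(1)$. By rotation invariance, $(E^\top U,E^\top E)$ is independent of $\mathcal F$, and hence so is $\xi_n$.

By the central limit theorem, $(n^{-1/2}X^\top e,Z_n)$ has a centered Gaussian limit whose first component is $N(0,\sigma_*^2I)$. This gives $\xi$. Independence and (A1) then give (A2). ∎

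The next lemma shows that feedback from the target cannot correct $\xi_n$.

**Lemma A3.** *Let $\mathcal C_n\in\mathfrak C(\infty,k_n)$, with $k_n=o(n)$ and $nR(\mathcal C_n)$ bounded, where $n$ runs through any infinite set. Then $r=O(n^{-1/2})$, and*

$$
\sqrt n(\hat\beta-\beta^*)=\xi_n+A^{1/2}(Z_n\mu+h_n)+o_p(1).
$$

*Here $h_n$ is $\mathcal F$-measurable and tight, and $\mathbb P(\theta^\top h_n\le0)\to1$. If $A=aI$, then $h_n=L_n\theta$, where $L_n$ is $\mathcal F$-measurable, does not depend on $\theta$ for the given cohort, and satisfies $L_n+L_n^\top\preceq0$.*

*Proof.* We have $\hat\beta=X^+\tilde Y$, with $\tilde Y=\sum_jq_{0j}f_j$. Substitute (1) repeatedly for the peers. The walk stops almost surely and the fits are bounded by $\|Y\|$, so

$$
\tilde Y=(1-r)M_\star Y+rM_0X\hat\beta .
$$

Here $M_\star$ and $M_0$ are the averages of the ordered product of the peers' projections along the walk, conditional on its endpoint. Set $M_0=0$ if $r=0$. Both matrices are $\mathcal F$-measurable contractions. A returning walk visits a peer, so $\|M_0\|_F^2\le k_n$.

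Define

$$
y=(1-r)M_\star Y+rM_0SA\theta,\qquad h_n=n^{-1/2}S^\top(y-Y).
$$

Since $X\beta^*=SA\theta+E\nu$, we have

$$
\tilde Y-y=rM_0\{E\nu+X(\hat\beta-\beta^*)\}.
$$

Now $\mathbb E\|M_0E\nu\|^2\le k_n$ and $\|X(\hat\beta-\beta^*)\|=O_p(1)$. Thus $\|\tilde Y-y\|=\sqrt n\,r\,o_p(1)$, and the normal equations give

$$
\hat\Sigma\sqrt n(\hat\beta-\beta^*)=\frac{X^\top e}{\sqrt n}+A^{1/2}h_n+(I-A)^{1/2}\frac{E^\top(y-Y)}{\sqrt n}+\sqrt n\,r\,o_p(1). \tag{A3}
$$

Given $\mathcal F$, the vector $E^\top(y-Y)/\sqrt n$ is $N(0,\|y-Y\|^2I/n)$. It is therefore tight, and (A3) yields $h_n=O_p(1)+\sqrt n\,r\,o_p(1)$.

On the other hand, $\|SA\theta\|/\|Y\|\to\|A\theta\|<1$ in probability. With probability tending to one, we thus have $\|y\|\le(1-cr)\|Y\|$, and hence

$$
\theta^\top h_n=n^{-1/2}Y^\top(y-Y)\le-\tfrac c2\sqrt n\,r .
$$

Together, these two estimates force the deterministic sequence $\sqrt n\,r$ to be bounded. So $h_n$ is tight. On the same event,

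$$
\|y-Y\|^2\le-2Y^\top(y-Y)=-2\sqrt n\,\theta^\top h_n=O_p(\sqrt n).
$$

The last two terms of (A3) are therefore $o_p(1)$, and Lemma A2 gives the expansion.

If $A=aI$, then $y=MY$ for the contraction $M=(1-r)M_\star+raM_0$. Take $L_n=n^{-1/2}S^\top(M-I)S$. ∎

The last lemma constructs the chains. Fix $m\ge3$, and suppose that one further latent column $v'$ is available besides $V\in\mathbb R^{n\times m}$. Put $G=V^\top V/n$ and $W_n=\sqrt n(G-I)$.

Let $\mathcal K_n$ be the set of random $m\times m$ matrices $B$ such that, with $n$ fixed, $VB$ is a limit in probability of matrices $\Pi V$. Here each $\Pi$ is a finite product of projections of noiseless peers with $m$ features. The set $\mathcal K_n$ is closed under multiplication, and its members satisfy $\|VBx\|\le\|Vx\|$.

A *trigonometric polynomial* in a symmetric matrix $W$ will mean a finite linear combination of functions $\cos\{\operatorname{tr}(HW)+t\}$, with $H$ symmetric and traceless and $t\in\mathbb R$.

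**Lemma A4.** *Let $\Omega(W)$ be skew-symmetric, with entries that are trigonometric polynomials. There are $B_n\in\mathcal K_n$ such that $B_n-\exp\Omega(W_n)\to0$ in probability.*

*Proof.* Let $\mathcal G$ be the set of continuous maps $F$, from symmetric to orthogonal matrices, such that $B_n-F(W_n)\to0$ in probability for some $B_n\in\mathcal K_n$. It is closed under products. By a diagonal argument, it is also closed under uniform limits.

*Step 1: Reflections.* Fix $n>m$ and a unit vector $u$, and let $\mathcal U=\{Vx:x\perp u\}$. Let $z_0$ and $z'$ be the components of $Vu$ and $v'$ orthogonal to $\mathcal U$. They are almost surely linearly independent. For $j=1,\dots,t$, put

$$
z_j=\cos(\pi j/t)z_0+\sin(\pi j/t)z' .
$$

The space $\mathcal U+\operatorname{span}(z_j)$ is spanned by $\mathcal U$ and $\cos(\pi j/t)Vu+\sin(\pi j/t)v'$. It is thus the column space of a noiseless peer with nonrandom orthonormal loadings.

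This peer's projection $P_j$ fixes $\mathcal U$. It sends $z_{j-1}/\|z_{j-1}\|$ to $z_j/\|z_j\|$ times the cosine of their angle. These angles are uniformly $O(1/t)$, so the product of the cosines tends to one. As $z_t=-z_0$, the product $P_t\cdots P_1$ converges on the column space of $V$ to the reflection across $\mathcal U$. Hence

$$
\Phi_u=I-2\frac{G^{-1}uu^\top}{u^\top G^{-1}u}\in\mathcal K_n .
$$

As $n\to\infty$, we have $\Phi_u\to I-2uu^\top$. Reflections generate the orthogonal group, so $\mathcal G$ contains every constant orthogonal matrix.

*Step 2: Amplification.* Let $u,v$ be orthonormal, and let $\hat u,\hat v$ be the unit vectors along $G^{-1/2}u,G^{-1/2}v$. Their angle is

$$
\alpha=\pi/2+n^{-1/2}u^\top W_nv+O_p(1/n).
$$

Since $G^{1/2}\Phi_uG^{-1/2}=I-2\hat u\hat u^\top$, the matrix $G^{1/2}(\Phi_v\Phi_u)^{2j}G^{-1/2}$ rotates their plane through $4j\alpha$. Taking $j=\lfloor\tau\sqrt n/4\rfloor$ shows that $\mathcal G$ contains the rotation of $\operatorname{span}(u,v)$ through $\tau u^\top Wv$, for every $\tau\ge0$.

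Conjugation by a constant moves this rotation to any plane, with either orientation. The matrices $uv^\top+vu^\top$ with $u\perp v$ span the traceless symmetric matrices. Writing $J_{ab}=e_ae_b^\top-e_be_a^\top$ and taking products, we obtain $e^{\phi J_{ab}}\in\mathcal G$ for every $\phi(W)=\operatorname{tr}(HW)+t$ with $H$ symmetric and traceless.

*Step 3: Fourier terms.* Let $\mathfrak g$ be the set of bounded continuous skew-symmetric maps $\Omega$ with $e^{s\Omega}\in\mathcal G$ for all real $s$. The Lie product formula

$$
(e^{s\Omega/t}e^{s\Omega'/t})^t\to e^{s(\Omega+\Omega')}
$$

holds uniformly for bounded maps, so $\mathfrak g$ is a vector space. It contains the constant skew-symmetric matrices. By Step 2, for distinct $a,b,c$ it also contains

$$
e^{\pm\phi J_{bc}}J_{ab}e^{\mp\phi J_{bc}}=\cos\phi\,J_{ab}\mp\sin\phi\,J_{ac}.
$$

Adding the two gives $\cos\phi\,J_{ab}\in\mathfrak g$. These maps span all those in the statement. ∎

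### A1.3 Proofs of Main Results

**Proof of Proposition 1.** By (2), outflow is at least inflow at every peer. Subtract multiples of simple cycles from $c$, deleting an edge each time, until no cycle remains. A maximal path in the remaining support starts at a peer with no inflow and ends at $0$ or $\star$. Subtracting its smallest edge weight along the path preserves the inequality and deletes an edge. Repeating gives (3). Each cycle or path leaves each peer at most once, so it has at most $N$ edges.

Now suppose that $\rho d_{ij}=w_j$. Put $w_\star=1$ and $\bar w=\sum_jw_j$, including $0$ and $\star$. Then $q_{ij}=w_j/(\bar w-w_i)$ for $j\ne i$. The array

$$
c_{ij}=\frac{w_iw_j}{(\bar w-w_0)(1+w_0)}\qquad(i\text{ a peer},\ j\ne i)
$$

has rows proportional to those of $q$ and satisfies (2). These properties determine the expected step counts, because the transition matrix among peers has row sums below one. The array is symmetric between peers. It is therefore a sum of two-edge cycles and of single edges into $0$ or $\star$. ∎

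**Proof of Theorem 1.** By changing $C$, we may assume $k\ge p$. Put $\Lambda=k\ell^2$. Since $R_{\rm ind}\le C/n$, the claim is immediate if $\Lambda^2>n$, if $n$ is bounded, or if $R>R_{\rm ind}$. We exclude these cases. Then $k\le\sqrt n$, and we may assume $r\le1/8$. Indeed, violations at arbitrarily large $n$ would contradict Lemma A3.

*Step 1: The population solution.* Work in the Gaussian space generated by one observation, with the notation of Lemma A1. We use the same letter for a variable and its vector of sample values. Let $\mathcal H_i$ be the span of student $i$'s features, and let $\mathcal H_\star$ be the span of the label. Let $x$ and $s$ denote generic rows of $X$ and $S$.

In this proof, $\hat f_i\in\mathcal H_i$ denotes the fitted predictor. We write $f_i\in\mathcal H_i$ for the nonrandom solution of (1) with population projections. It satisfies $|f_i|\le1$. Define

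$$
u=\sum_jq_{0j}f_j,\qquad b=\beta^*-\mathbb E[xu],\qquad t=\|b\|,
$$

so that $f_0=x^\top(\beta^*-b)$. The variable $u$ is independent of the target's noise, so $\mathbb E[xu]=A^{1/2}\mathbb E[su]$. Consequently,

$$
\langle Y,u\rangle=1-\theta^\top A^{-1/2}b,\qquad |f_0|^2\le\|A\|<1 . \tag{A4}
$$

For families $g=(g_i)$ and $h=(h_i)$, put

$$
Q(g,h)=\sum_{i\text{ peer}}\sum_jc_{ij}\langle g_i-g_j,h_i\rangle ,
$$

and define $Q_n$ in the same way with $\langle\cdot,\cdot\rangle_n$. By (1), $Q(f,h)=Q_n(\hat f,h)=0$ whenever $h_i\in\mathcal H_i$ for all peers $i$. By (2),

$$
2Q(g,g)=\sum_{i,j}c_{ij}|g_i-g_j|^2+\sum_jq_{0j}|g_j|^2-(1-r)|g_\star|^2-r|g_0|^2 . \tag{A5}
$$

The same identity holds for $Q_n$.

Let $\mathcal E=\sum c_{ij}|f_i-f_j|^2$. Apply (A5) to $f$, and use $\sum_jq_{0j}|f_j|^2\ge|u|^2\ge2\langle Y,u\rangle-1$. With (A4), this gives

$$
\mathcal E+(1-\|A\|)\,r\le2\theta^\top A^{-1/2}b\le Ct . \tag{A6}
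$$

*Step 2: Fluctuation of the soft label.* Put $\delta_i=\hat f_i-f_i$, so that $\delta_\star=0$, and let $\bar\delta=\sum_jq_{0j}\delta_j$. The orthogonality relations give $Q_n(\delta,\delta)=(Q-Q_n)(f,\delta)$. Fix a decomposition (3), and write

$$
D_\gamma=\sum_{(i,j)\in\gamma}|\delta_i-\delta_j|_n^2 .
$$

The empirical version of (A5) and convexity yield

$$
\sum_\gamma m_\gamma D_\gamma+|\bar\delta|_n^2\le r|\delta_0|_n^2+2\sum_\gamma m_\gamma\sum_{(i,j)\in\gamma}\Delta(f_i-f_j,\delta_i). \tag{A7}
$$

For each $\gamma$, choose a base vertex $o$: its endpoint if it is a path, and any of its vertices if it is a cycle. Split $\delta_i=(\delta_i-\delta_o)+\delta_o$.

For the first part, $|\delta_i-\delta_o|_n\le\sqrt{\ell D_\gamma}$. Apply Lemma A1 in $\mathcal H_i+\mathcal H_j+\mathcal H_o$, whose dimension is at most $3k$. We obtain variables with $\mathbb E\varepsilon_{\gamma ij}^2\le C(k/n)|f_i-f_j|^2$ such that

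$$
2\sum_{(i,j)\in\gamma}\Delta(f_i-f_j,\delta_i-\delta_o)
\le2\sqrt{\ell D_\gamma}\sum_{(i,j)\in\gamma}\varepsilon_{\gamma ij}
\le D_\gamma+\ell^2\sum_{(i,j)\in\gamma}\varepsilon_{\gamma ij}^2 .
$$

The second part telescopes along $\gamma$. It vanishes for a cycle and for a path ending at $\star$. For a path from $i$ to $0$, Lemma A1 gives

$$
2\Delta(f_i-f_0,\delta_0)\le|\delta_0|_n^2+\varepsilon_\gamma^2,\qquad \mathbb E\varepsilon_\gamma^2\le Ck/n .
$$

The paths ending at $0$ have total weight $r$. Substitute these bounds in (A7), cancel the $D_\gamma$, and take expectations:

$$
\mathbb E|\bar\delta|_n^2\le2r\,\mathbb E|\delta_0|_n^2+C\frac kn(\ell^2\mathcal E+r).
$$

The expectations are finite because $|\hat f_i|_n\le|Y|_n$.

Next, $\delta_0=P_0(u-f_0)+P_0\bar\delta$. The Gaussian residual $u-f_0$ is independent of $x$ and has variance $\tau^2\le1$. Therefore $\mathbb E|\delta_0|_n^2\le2p/n+2\mathbb E|\bar\delta|_n^2$. Using $r\le1/8$ and (A6), we conclude that

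$$
\mathbb E|\bar\delta|_n^2\le C\Lambda t/n . \tag{A8}
$$

*Step 3: The risk.* Write $\hat\beta-\beta^*=\zeta+X^+\bar\delta$, where $\zeta=-b+X^+(u-f_0)$. By (A4),

$$
\langle u-f_0,e\rangle=\langle u,Y\rangle-\beta^{*\top}(\beta^*-b)\ge\sigma_*^2-Ct .
$$

Thus $\tau^2\ge2\langle u-f_0,e\rangle-|e|^2\ge\sigma_*^2-Ct$, and

$$
\mathbb E\|\zeta\|^2=t^2+\frac{p\tau^2}{n-p-1}\ge R_{\rm ind}+t^2-\frac{Ct}n .
$$

Also,

$$
|\zeta^\top X^+\bar\delta|\le(\zeta^\top\hat\Sigma^{-1}\zeta)^{1/2}|\bar\delta|_n,
\qquad
\mathbb E[\zeta^\top\hat\Sigma^{-1}\zeta]=b^\top\mathbb E[\hat\Sigma^{-1}]b+\frac{\tau^2}n\mathbb E\operatorname{tr}\hat\Sigma^{-2}\le C\Big(t^2+\frac1n\Big).
$$

The Cauchy–Schwarz inequality and (A8) now give

$$
\operatorname{Gain}\le-t^2+C\Big(\frac tn+t^{3/2}\sqrt{\frac\Lambda n}+\frac{\sqrt{\Lambda t}}n\Big).
$$

Maximize each of the three positive terms against $t^2/3$. This bounds the gain by

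$$
C\big(n^{-2}+\Lambda^2n^{-2}+\Lambda^{2/3}n^{-4/3}\big).
$$

Since $1\le\Lambda^2\le n$, the last term dominates. It equals $k^{2/3}(\ell/n)^{4/3}$. ∎

**Proof of Theorem 2.** We use noiseless peers. Note that $N/6\le\chi\le N/2$.

*Step 1: The limit $\eta\to0$ at fixed $n$.* Put $B=V(\theta,w)$ and $D_j=V(s\alpha_ju,\alpha_j'v)$, and let $P$ project onto the columns of $B$. For small $\eta$, the features $B+\eta D_j$ have the same span as $B+\eta F_j$, where

$$
F_j=(I-P)D_j(I+\eta B^+D_j)^{-1}.
$$

Write $f_j=(B+\eta F_j)\phi_j$. Since $Y=Be_1$, $B^\top F_j=0$ and $\rho\eta^2=\lambda$, the normal equations are

$$
B^\top B\{\phi_j-e_1+\rho(\phi_j-\phi_{j-1})\}+\eta^2F_j^\top F_j\phi_j+\lambda F_j^\top(F_j\phi_j-F_{j-1}\phi_{j-1})=0 .
$$

The $\phi_j$ are bounded, because $\|B\phi_j\|\le\|f_j\|\le\|Y\|$. As $\rho\to\infty$, the equations force $\phi_j-\phi_{j-1}\to0$. Averaging them over $j$ cancels the terms containing $\rho$. Every common limit point $\phi$ therefore satisfies $H(\phi-e_1)+K\phi=0$, where

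$$
H=\frac{B^\top B}n,\qquad K=\frac\lambda{nN}\sum_jD_j^\top(I-P)(D_j-D_{j-1}).
$$

Moreover,

$$
K+K^\top=\frac\lambda{nN}\sum_j(D_j-D_{j-1})^\top(I-P)(D_j-D_{j-1})\succeq0 .
$$

Hence $\|(H+K)^{-1}\|\le\|H^{-1}\|$, and the limit point is unique. The target's soft label tends to $B\phi$, so its limiting estimator is

$$
\hat\beta=\hat\beta_{\rm ind}-X^+B(H+K)^{-1}Ke_1 . \tag{A9}
$$

For $N\ge3$, the averages of $\alpha_j(\alpha_j-\alpha_{j-1})$ and $\alpha_j'(\alpha_j'-\alpha_{j-1}')$ both equal $\{1-\cos(2\pi/N)\}/2$. The average of $\alpha_j'(\alpha_j-\alpha_{j-1})$ is $\sin(2\pi/N)/2$, and that of $\alpha_j(\alpha_j'-\alpha_{j-1}')$ is its negative. For $N=2$, all four averages equal $2$. With $g_{xy}=x^\top V^\top(I-P)Vy/n$, we obtain

$$
K=\begin{pmatrix}s^2g_{uu}&\pm s\chi g_{uv}\\ s\chi g_{uv}&g_{vv}\end{pmatrix},
$$

with the plus sign for $N=2$ and the minus sign otherwise.

*Step 2: Expansion in $n$.* Assume $s\chi\le1$. Below, $O(\cdot)$ holds in every fixed $L^q$ for large $n$, uniformly in $N$ and $s$. Put $z=n^{-1/2}(Vu)^\top Vv$. Since $\theta,u,v,w$ are orthonormal,

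$$
H=I+O(n^{-1/2}),\qquad g_{uu},g_{vv}=1+O(n^{-1/2}),\qquad g_{uv}=\frac z{\sqrt n}+O(1/n).
$$

The bound on $(H+K)^{-1}$ and the resolvent identity give

$$
(H+K)^{-1}=\operatorname{diag}(1+s^2,2)^{-1}+O(n^{-1/2}).
$$

The first $p$ coordinates of each of $u,v,w$ equal $\psi/\sqrt3$. Thus $X^+B=(\beta^*,A^{1/2}\psi/\sqrt3)+O(n^{-1/2})$, and (A9) becomes

$$
\hat\beta-\hat\beta_{\rm ind}=-\frac{s^2}{1+s^2}\beta^*-\frac{s\chi z}{2\sqrt{3n}}A^{1/2}\psi+O\Big(\frac{s^2}{\sqrt n}+\frac{s\chi}n\Big).
$$

The error $\hat\beta_{\rm ind}-\beta^*=X^\top e/n+O(1/n)$ has mean exactly zero, so it is uncorrelated with the first term. For the second term, Lemma A2 and (A1) give

$$
\kappa:=\frac1{\sqrt3}\mathbb E\big[z\,\psi^\top A^{1/2}n^{-1/2}X^\top e\big]
=\frac1{\sqrt3}\mathbb E[z\,\psi^\top AZ_n\mu]
=\frac{2}{3\sqrt3}(\psi^\top A\psi)(\psi^\top\mu)>0 .
$$

Expanding the squared error and using $\chi\ge1/3$, we get

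$$
\operatorname{Gain}\ge\kappa\frac{s\chi}n-C\Big(\frac{s\chi}{n^{3/2}}+\frac{s^2\chi^2}n+s^4\Big).
$$

Take $s=\varepsilon(\chi/n)^{1/3}$ with $0<\varepsilon\le1$. Since $\chi\le n^{1/4}$, we have $s\chi\le\varepsilon$. Hence

$$
\operatorname{Gain}\ge\varepsilon(\chi/n)^{4/3}\{\kappa-C(n^{-1/2}+\varepsilon+\varepsilon^3)\}.
$$

For a small fixed $\varepsilon$ and large $n$, this is at least $c(N/n)^{4/3}$. Sufficiently small positive $\eta$ and noise levels retain half of this gain. ∎

**Proof of Corollary 1.** The upper bounds follow from Theorem 1, Proposition 1 and $\operatorname{Gain}\le R_{\rm ind}$. For the first lower bound, apply Theorem 2 with $\min\{N,\lfloor n^{1/4}\rfloor\}$ peers. For the second, use the ring with two peers. ∎

**Proof of Proposition 2.** Take $m\ge2p+1$, with the spare column of Lemma A4. Let $W$ be the Gaussian limit of $W_n$, so that $Z$ is its upper left $p\times p$ block.

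*Step 1: Approximating $L$.* The matrix

$$
Z'=Z-\frac1{m-p}\sum_{j>p}W_{jj}\,I
$$

depends only on the traceless part of $W$. As $m\to\infty$, we have $Z'\to Z$ and $L(Z')\to L(Z)$ in $L^2$. Fix a large $m$, and write

$$
L(Z')=\Omega_0-\tfrac12D_0D_0^\top ,
$$

where $\Omega_0$ is the skew-symmetric part and $D_0=\{-L(Z')-L(Z')^\top\}^{1/2}$.

Trigonometric polynomials are dense among the $L^q$ functions of the traceless part of $W$, for $q=2,4$. Indeed, a function in the dual space that annihilates them defines a finite measure with zero Fourier transform. Choose matrices $\Omega$ and $D$ of trigonometric polynomials, with $\Omega$ skew-symmetric, that approximate $\Omega_0$ in $L^2$ and $D_0$ in $L^4$. Put

$$
F_\eta=\exp\begin{pmatrix}\eta^2\Omega&\eta D&0\\-\eta D^\top&0&0\\0&0&0\end{pmatrix}.
$$

The upper left $p\times p$ block of $\eta^{-2}(F_\eta-I)$ is

$$
L'=\Omega-\tfrac12DD^\top+O(\eta),
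$$

uniformly in $W$. We can therefore fix $m,\Omega,D,\eta$ so that $L'(W)$ is as close to $L(Z)$ in $L^2$ as we wish.

*Step 2: The cohort.* By Lemma A4, there are $B_n\in\mathcal K_n$ with $B_n-F_\eta(W_n)\to0$ in probability.

Consider a path in which the first peer fits $Y$ and each later peer learns from its predecessor. As these weights tend to infinity, the last fit tends to the ordered product of their projections applied to $Y$. Let the target learn from the last peer $j$, with $q_{0j}=\eta^{-2}n^{-1/2}$. This is below one for large $n$. By the definition of $\mathcal K_n$, the estimator

$$
\hat\beta=\hat\beta_{\rm ind}+\eta^{-2}n^{-1/2}X^+V(B_n-I)\binom\theta0
$$

is a limit of estimators from path cohorts that do not depend on $\theta$.

We have $X^+V\to(A^{1/2},0)$ in probability. Lemma A2 then gives

$$
\sqrt n(\hat\beta-\beta^*)\ \Rightarrow\ \xi+A^{1/2}\{Z\mu+L'(W)\theta\},
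$$

with $\xi$ independent of $W$. The left side is bounded in $L^4$, because

$$
\sqrt n\|\hat\beta-\hat\beta_{\rm ind}\|\le2\eta^{-2}\|X^+\|\|Y\| .
$$

Its second moment therefore converges, uniformly over unit $\theta$. Now use (A2), $nR_{\rm ind}\to p\sigma_*^2$ and Step 1. ∎

**Proof of Theorem 3.** Choose cohorts whose gains are nonnegative and within $n^{-2}$ of the supremum. Lemma A3 applies. Every subsequence has a further subsequence on which $(\xi_n,Z_n,h_n)\Rightarrow(\xi,Z,h)$. In the limit, $\xi$ is centered and independent of $(Z,h)$, and $\theta^\top h\le0$ almost surely. By Fatou's lemma, along this subsequence,

$$
\liminf nR\ge\mathbb E\|\xi\|^2+\mathbb E\|A^{1/2}(Z\mu+h)\|^2 . \tag{A10}
$$

The Cauchy–Schwarz inequality gives

$$
\|A^{1/2}(Z\mu+h)\|^2\ge\frac{(\theta^\top Z\mu+\theta^\top h)^2}{\theta^\top A^{-1}\theta}\ge\frac{(\theta^\top Z\mu)_-^2}{\theta^\top A^{-1}\theta}. \tag{A11}
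$$

By (A1) and symmetry, $\mathbb E(\theta^\top Z\mu)_-^2=(\|\mu\|^2+\sigma_*^4)/2$. Together with (A2), this proves the upper bound on the gain.

Equality holds throughout (A11) for

$$
h(Z)=-Z\mu-(\theta^\top Z\mu)_-\frac{A^{-1}\theta}{\theta^\top A^{-1}\theta},
$$

which satisfies $\theta^\top h=-(\theta^\top Z\mu)_+\le0$. Put

$$
L=h\theta^\top-\theta h^\top+(\theta^\top h)\theta\theta^\top .
$$

This map is Lipschitz, with $L\theta=h$ and $L+L^\top\preceq0$. Since $k_n\to\infty$, Proposition 2 gives the matching lower bound on the gain.

For $A=aI$, the limit equals $pa(1-a)^2$, whereas $nR_{\rm ind}\to p(1-a)$. ∎

**Proof of Theorem 4.** For every unit $\theta$, equation (A2) reads

$$
\mathbb E\|A^{1/2}Z\mu\|^2=a(1-a)^2(p+1),\qquad \mathbb E\|\xi\|^2=p(1-a)-a(1-a)^2(p+1).
$$

Choose asymptotically optimal cohorts with $\sup_\theta R\le R_{\rm ind}$. Lemma A3, applied to $\theta=e_1,\dots,e_p$, shows that $L_n$ is tight. From any subsequence, extract one on which $(Z_n,L_n)\Rightarrow(Z,L)$. Then $L+L^\top\preceq0$. Averaging (A10) over the basis vectors gives

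$$
\liminf n\sup_\theta R\ge\mathbb E\|\xi\|^2+\frac ap\,\mathbb E\|(1-a)Z+L\|_F^2 .
$$

In an orthonormal eigenbasis of $Z$, the diagonal entries of $L$ are nonpositive. Hence

$$
\|(1-a)Z+L\|_F^2\ge(1-a)^2\|Z_-\|_F^2 .
$$

By symmetry, $\mathbb E\|Z_-\|_F^2=p(p+1)/2$. Therefore

$$
\liminf n\sup_\theta R\ge p(1-a)-\tfrac12a(1-a)^2(p+1).
$$

For the converse, apply Proposition 2 with the Lipschitz map $L(Z)=-(1-a)Z_+$. Then $Z\mu+L(Z)\theta=-(1-a)Z_-\theta$. By rotation invariance, $\mathbb E\|Z_-\theta\|^2=(p+1)/2$ for every unit $\theta$. The lower bound is thus attained in the limit, uniformly in $\theta$. Dividing by $p(1-a)$ completes the proof. ∎
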